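\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\glob}{\mathrm{glob}}

\begin{document}

\title{Haar-Bayesian Pure-State Prediction with Local Measurements: Stretched-Exponential Simulation and Sharp Collective Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal measurement for estimating or predicting a Haar-distributed pure
state in dimension \(d\) from \(n\) copies is the collective highest-weight POVM.
Local measurements are known to match it at leading order. We study the
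remaining gap for every fixed \(d\ge2\). Our main result is a protocol using
only single-copy operations and classical communication (LOCC) that simulates
the highest-weight POVM on the whole symmetric subspace with error
\(O(e^{-c\sqrt n})\). The collective advantage, although strictly positive,
therefore vanishes to all orders in \(1/n\). Returning to partially measured
copies is necessary for this. If each copy is measured once, with arbitrary
adaptation, the optimal fidelity gap is \(\Theta(n^{-3})\) and the optimal
relative-entropy gap is \(\Theta(n^{-3}\log n)\). Without adaptation, the gaps
are asymptotic to \(d(d-1)n^{-2}\log n\) and \(d(d-1)n^{-2}\log^2n\), and the
product Haar POVM attains both. Consequently, for all large \(n\), measuring
\(n+1\) copies one after another outperforms every collective measurement on
\(n\) copies, whereas nonadaptive measurements need \((d+o(1))\log n\)
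additional copies.
\end{abstract}

\section{Introduction}
A joint measurement of several identically prepared systems can be more
informative than separate measurements, even though the systems are not
entangled. For an unknown pure state with the Haar prior, the best joint
measurement on \(n\) copies is the highest-weight covariant POVM. Its mean
fidelity is \((n+1)/(n+d)\) \cite{MP,Hayashi98}. Hayashi, Dasgupta, and Warsi
showed that it also minimizes the relative-entropy risk of predicting an
unmeasured copy \cite{HDW}, in the Bayesian formulation of Tanaka and Komaki
\cite{TK}. Their proof evaluates every measurement effect separately and shows
that only coherent effects are optimal.

In this paper, we ask how much of this performance requires a joint quantum
operation. Each copy is held by a different party. The parties may fix their
measurements in advance, may measure one after another using earlier outcomes,
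or may communicate interactively and act on the same copy many times. We study
the gap to the collective optimum in each case.

The question goes back to Peres and Wootters \cite{PW}. Massar and Popescu
proved that separate measurements do not attain the optimum for two copies of
a Haar-distributed qubit \cite{MP}. For the three-state ensemble of \cite{PW},
Chitambar and Hsieh separated one-way, two-way, and global measurements
\cite{CH}. For large \(n\), single-copy measurements attain the leading
infidelity \((d-1)/n\) \cite{Hayashi98,GM}. Bagan, Monras, and
Mu\~noz-Tapia compared fixed and adaptive qubit schemes and showed that the
leading term needs no communication \cite{BMM}; see \cite{YXZ} for recent
leading-order bounds for designs. Warsi, Dasgupta, and Hayashi proved that the
product Haar POVM attains the leading relative-entropy risk
\((d-1)n^{-1}\log n\) \cite{WDH}. These results bound the fidelity gap by
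\(o(1/n)\) and do not distinguish the three kinds of communication. We are not
aware of an earlier determination of its order for any of them.

In classical statistics, procedures that agree at leading order are compared
through their deficiency, the number of additional observations that one needs
to match the other \cite{HL}. Second-order losses are governed by statistical
curvature, that is, by fluctuations of the observed information \cite{Efron},
and adaptive designs can reduce these fluctuations \cite{Lane}. A related
quadratic statistic determines the squeezing of an effect in adaptive optical
detection \cite{Wiseman}. Our single-pass feedback rule is an instance of this
idea. Our nonadaptive lower bound combines the Bayesian Cram\'er--Rao method
\cite{GL} with a second-order correction in the manner of Bhattacharyya
\cite{Bh}.

The main contribution is an LOCC simulation of the highest-weight POVM with
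error \(O(e^{-c\sqrt n})\). The amplitude of a product effect is a product of
\(n\) linear forms, whereas that of a coherent effect is the \(n\)-th power of
one linear form. The parties cannot make their forms equal. They can, however,
make the product almost equal to a power in a fixed neighborhood of the true
state. Some copies are steered to prescribed outcomes that cancel the existing
discrepancy, by a classical construction of polynomials with all zeros on a
circle \cite{Rub}. Unsuccessful attempts create a new discrepancy at a smaller
scale, and the step is repeated about \(\sqrt n\) times. We also determine the
exact order of the gap when each copy is measured once, and its leading
constant when there is no adaptation. Table~\ref{tab:results} lists the results.

The paper proceeds as follows. Section~\ref{sec:defect} reduces both criteria
to one scalar attached to each effect. Section~\ref{sec:locc} constructs the
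interactive protocol. Sections~\ref{sec:ad} and~\ref{sec:na} treat adaptive and
nonadaptive single-pass measurements. Section~\ref{sec:disc} discusses scope
and the remaining open exponent.

\begin{table}[t]
\centering
\caption{Gaps to the collective optimum for fixed \(d\) and large \(n\).}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Class & Fidelity gap & Relative-entropy gap & Additional copies\\
\midrule
Nonadaptive & \((d(d-1)+o(1))n^{-2}\log n\) & \((d(d-1)+o(1))n^{-2}\log^2n\) & \((d+o(1))\log n\)\\
Adaptive, single pass & \(\Theta(n^{-3})\) & \(\Theta(n^{-3}\log n)\) & \(1\)\\
LOCC & between \(e^{-Cn}\) and \(Ce^{-c\sqrt n}\) & between \(e^{-Cn}\) and \(Ce^{-c\sqrt n}\) & \(1\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Local Measurements and the Coherence Defect}
\label{sec:defect}
This section fixes the decision problem and expresses both gaps in terms of
individual effects. Throughout, \(d\ge2\) is fixed and \(n\) is sufficiently
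large unless stated otherwise. Positive constants \(c,C\) may change from line
to line and never depend on \(n\) or on the true state. Inner products are
conjugate-linear in the first argument, tensors carry the Euclidean norm, and
logarithms are natural.

\subsection{Risks and measurement classes}
Let \(\rho_\phi=\proj\phi\), where \(\phi\in\mathbb C^d\) has the Haar
distribution \(\nu\). A measurement \(M\) of \(\rho_\phi^{\otimes n}\) yields a
posterior mean \(\mu\). The optimal mean fidelity of a reported ray, and the
optimal Bayes risk under the loss \(D(\rho_\phi\Vert\sigma)\), are \cite{TK,HDW}
\[
 F(M)=\E\,\lambda_{\max}(\mu),\qquad R(M)=\E\,S(\mu).
\]
Let \(\mathcal K_n=\operatorname{Sym}^n(\mathbb C^d)\), with projector
\(\Pi_{\rm sym}\) and dimension \(D_n=\binom{n+d-1}{d-1}\). Both criteria are
optimized by the highest-weight POVM
\(\Pi_n(d\psi)=D_n\rho_\psi^{\otimes n}\nu(d\psi)\), with values
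\begin{equation}
 F_n^\glob=\frac{n+1}{n+d},\qquad
 R_n^\glob=\log(n+d)-\frac{n+1}{n+d}\log(n+1).
 \label{eq:glob}
\end{equation}

We consider four increasing classes, each allowing shared randomness and
classical post-processing.
\begin{itemize}
\item \(\mathsf{NA}\): a product of one-copy POVMs.
\item \(\mathsf{AD}\): each copy is measured once, by a POVM that may depend on
all earlier outcomes.
\item \(\mathsf{LOCC}\): finitely many one-copy instruments are applied, each
depending on all earlier outcomes. A copy may be used repeatedly.
\item \(\mathsf{SEP}\): a POVM of the form
\(d^n\rho_{v_1}\otimes\cdots\otimes\rho_{v_n}\,Q(dv)\), where \(Q\) is a
probability measure.
\end{itemize}
For a class \(\mathsf C\), put
\[
 \Delta F_n^{\mathsf C}=F_n^\glob-\sup_{M\in\mathsf C}F(M),\qquad
 \Delta R_n^{\mathsf C}=\inf_{M\in\mathsf C}R(M)-R_n^\glob.
\]
Refining the final local effects into rank-one terms preserves each class and
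cannot worsen either criterion. We therefore assume that every outcome
determines unit vectors \(v_1,\dots,v_n\). Its effect on \(\mathcal K_n\) is
proportional to \(\proj f\), where \(f=\Pi_{\rm sym}\bigotimes_iv_i\).

For any \(f\in\mathcal K_n\), write \(f(\phi)=\ip{\phi^{\otimes n}}f\). Then
\begin{equation}
 \|f\|^2=D_n\int|f(\phi)|^2\,\nu(d\phi),
 \label{eq:norm}
\end{equation}
and the posterior density for the effect \(\proj f\) is proportional to
\(|f(\phi)|^2\). Let \(\gamma_f\) be the one-particle marginal of
\(\proj f/\|f\|^2\). The arbitrary-effect identity of \cite{HDW} states that
the posterior mean is
\begin{equation}
 \mu_f=\frac{I+n\gamma_f}{n+d}.
 \label{eq:HDW}
\end{equation}

We also use Freedman's inequality \cite{Freedman}. If real martingale
differences are bounded by \(b\) in absolute value and their conditional
variances sum to at most \(v\), then their sum exceeds \(t\) in absolute value
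with probability at most
\begin{equation}
 2\exp\bigl(-t^2/(2v+2bt)\bigr).
 \label{eq:freedman}
\end{equation}

\subsection{Outcome-wise reduction}
Define the coherence defect of an effect and its squared distance from the
coherent vectors by
\[
 \delta=n\bigl(1-\lambda_{\max}(\gamma_f)\bigr),\qquad
 \varepsilon=\min_{\alpha\in\mathbb C,\ \|u\|=1}
 \frac{\|f-\alpha u^{\otimes n}\|^2}{\|f\|^2}.
\]

\begin{lemma}[Both gaps in terms of the defect]
\label{lem:defect}
For every \(n\) and every nonzero \(f\in\mathcal K_n\),
\[
 \varepsilon\le\delta\le n\varepsilon,\qquad
 F_n^\glob-\lambda_{\max}(\mu_f)=\frac{\delta}{n+d}.
\]
Moreover, for \(0\le s\le\min(\delta,n/2)\),
\begin{equation}
 s\log\frac{n+1-s}{1+s}
 \le(n+d)\bigl(S(\mu_f)-R_n^\glob\bigr)\le\delta\log(n+1).
 \label{eq:entropy}
\end{equation}
\end{lemma}

\begin{proof}
The operator \(\sum_i(I-\rho_u)_i\) lies between \(I-\rho_u^{\otimes n}\) and
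\(n(I-\rho_u^{\otimes n})\). Taking expectations in \(f\) and minimizing over
\(u\) gives the first claim. The second follows from \eqref{eq:HDW}.

Let \((n-\delta,x_2,\dots,x_d)\) be the spectrum of \(n\gamma_f\), and let
\(g(x)=(1+x)\log(1+x)\). The middle term of \eqref{eq:entropy} equals
\(g(n)-g(n-\delta)-\sum_jg(x_j)\). Convexity and \(g(x)\ge x\) give the upper
bound. The vector \((n-s,s,0,\dots,0)\) majorizes the spectrum. Hence the
middle term is at least
\(g(n)-g(n-s)-g(s)\ge s\,(g'(n-s)-g'(s))\), which is the lower bound.
\end{proof}

\begin{proposition}[Strict collective advantage]
\label{prop:sep}
For all \(n\ge2\), both \(\Delta F_n^{\mathsf{SEP}}\) and
\(\Delta R_n^{\mathsf{SEP}}\) are at least \(e^{-Cn}\).
\end{proposition}

\begin{proof}
Pairing the POVM normalization with the swap of the first two copies gives
\(\int|\ip{v_1}{v_2}|^2dQ=1/d\). Thus, with \(Q\)-probability at least \(1/3\),
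the trace distance between \(\rho_{v_1}\) and \(\rho_{v_2}\) is at least
\(1/2\). On this event, every \(\rho_u\) has distance at least \(1/4\) from one
of them. There is then a unit vector \(\psi\) with \(f(\psi)=0\) and
\(|\ip\psi u|\ge1/4\). Consequently,
\[
 \|f-\alpha u^{\otimes n}\|\ge\max\{4^{-n}|\alpha|,\|f\|-|\alpha|\}
 \ge4^{-n}\|f\|/2 .
\]
The outcome distribution has density \(d^n\int|f(\phi)|^2d\nu\) with respect to
\(Q\). By Jensen's inequality, this is at least
\(\exp(n\int\log|\ip\phi{v_1}|^2d\nu)\ge e^{-Cn}\). Hence
\(\E\varepsilon\ge e^{-Cn}\). Apply Lemma~\ref{lem:defect} with
\(s=\varepsilon/2\).
\end{proof}

\section{Interactive Simulation of the Highest-Weight POVM}
\label{sec:locc}
The protocol begins with a weak pilot measurement that locates the state to
constant accuracy. It then performs a bounded number of sweeps, each of which
acts along one complex line.

\subsection{Local splitting and polynomial cancellation}
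Suppose that the accumulated Kraus operator of a copy is \(X^{1/2}\), and that
\(X=\sum_kX_k\) with \(X_k\ge0\). The operators \(X_k^{1/2}X^{-1/2}\) form an
instrument on the support of \(X\). It replaces the accumulated effect \(X\) by
\(X_k\) with conditional probability \(\ip\phi{X_k\phi}/\ip\phi{X\phi}\). We
call this operation splitting the effect.

Fix a unit vector \(u\). For \(a\in u^\perp\) and \(\Sigma\ge0\) on
\(u^\perp\), let
\[
 X(a,\Sigma)=\proj{u+a}+\Sigma .
\]
We call \(a\) the position and \(\Sigma\) the covariance of any positive
multiple of this effect. An untouched copy has position \(0\) and covariance
\(I\). A copy with covariance \(0\) is called finished. For
\(\phi\propto u+w\) with \(w\perp u\), write \([a]=1+\ip wa\). Then
\begin{equation}
 \ip{u+w}{X(a,\Sigma)(u+w)}=\bigl|[a]\bigr|^2+\ip w{\Sigma w}.
 \label{eq:tilt}
\end{equation}

The next lemma is a quantitative form of the self-inversive polynomial
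construction used in \cite{Rub}.

\begin{lemma}[Cancellation by points on a circle]
\label{lem:circle}
Let \(K\ge4\) be an integer and \(r>0\). Let \(G\) be holomorphic near the disc
\(|y|\le2/r\), with \(G(0)=0\) and \(|G|\le K/20\) on this disc. There are
\(t_1,\dots,t_K\in\mathbb C\) with \(|t_l|=r\) and \(\sum_lt_l=-G'(0)\) such that
\[
 \Bigl|e^{G(y)}\prod_{l=1}^K(1+t_ly)-1\Bigr|\le4e^{-K/5}
 \qquad\text{for }|y|\le\frac1{2r}.
\]
\end{lemma}

\begin{proof}
By scaling, take \(r=1\). Let \(A\) be the Taylor polynomial of \(e^{-G}\) of
order \(k=\lfloor K/2\rfloor\). Cauchy's estimates give
\(|e^GA-1|\le e^{K/10}2^{-k}\le2e^{-K/5}<1\) on the closed unit disc, so \(A\)
has no zero there. Put \(A^*(y)=y^K\overline{A(1/\bar y)}\). The quotient
\(A^*/A\) has modulus one on the unit circle and vanishes to order at least
\(K-k\ge2\) at zero. Therefore \(|A^*/A|\le|y|^{K-k}\) on the disc.

The polynomial \(H=A+A^*\) has degree \(K\), satisfies \(H(0)=1\), and has no
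zero in the open disc. Since \(H^*=H\), all its zeros lie on the circle. Thus
\(H=\prod_l(1+t_ly)\) with \(|t_l|=1\), and \(\sum_lt_l=A'(0)=-G'(0)\). The
estimate follows from \(e^GH=(e^GA)(1+A^*/A)\).
\end{proof}

\subsection{One sweep}
Let \(J=8^{d-1}+d-1\), which will be the number of sweeps. Choose \(\beta>0\)
sufficiently small in terms of \(d\), and set
\[
 \kappa=\frac{\beta^2}{256J},\qquad B=\kappa^{-1/2},\qquad \eta_0=\frac1{4B}.
\]
Next choose \(\eta_1\in(0,\eta_0)\) so small that, for \(\|w\|\le\eta_1\), the
ratio of any two values of \eqref{eq:tilt} with \(\|a\|\le2B\) and
\(\Sigma\le3I\) lies in \([1-\beta^3,1+\beta^3]\). A sweep has
\(L=\lceil\sqrt n\rceil\) levels, numbered from \(0\), with parameters
\[
 r_j=2^{-j},\quad K_j=\lceil\kappa(2^{-j}n+\sqrt n)\rceil,\quad
 q_j=\frac{8K_j}n,\quad p_j=\frac{q_j}{\beta^2},\quad
 \pi_j=\prod_{i<j}(1-p_i).
\]
Put \(\theta=\sum_{j<L}2\pi_jq_jr_j^2\). For large \(n\),
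\begin{equation}
 \sum_{j<L}K_j\le4\kappa n,\qquad \sum_{j<L}p_j\le\frac1{8J},\qquad
 16\kappa\le\theta\le64\kappa,\qquad K_{j+1}\ge K_j/2.
 \label{eq:schedule}
\end{equation}
A pool is a set of copies with a common position and a common covariance.

\begin{lemma}[One sweep]
\label{lem:sweep}
Consider a pool of \(N_0\ge n/2+n/(4J)\) copies with position \(a_0\) and
covariance \(\Sigma_0\). Let \(x\in u^\perp\), and assume
\[
 \|a_0\|\le\tfrac12,\qquad \|x\|\le B,\qquad \theta\proj x\le\Sigma_0\le2I.
\]
Let \(k_0,k_1\ge0\) be integers with \(k_1\le L\) and \(k_0+k_1+N_0\le n\).
There is an LOCC procedure on the pool, independent of the true state, that
aborts with probability at most \(Ce^{-c\sqrt n}\) whenever the true state has
\(\|w\|\le\eta_1\). If it does not abort, the following statements hold.
\begin{enumerate}
\item Some \(k_2\le n/(4J)\) copies leave the pool and are finished at
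positions \(e_1,\dots,e_{k_2}\).
\item The remaining pool has covariance \((\Sigma_0-\theta\proj x)/\pi_L\) and
a position \(a_1\) with \(\|a_1-a_0\|\le9\beta/B\).
\item Uniformly for \(\|w\|\le\eta_0\),
\begin{equation}
 [a_0]^{k_0}\,[a_0+x/5]^{k_1}\prod_{i=1}^{k_2}[e_i]
 =[a_1]^{k_0+k_1+k_2}\bigl(1+O(e^{-c\sqrt n})\bigr).
 \label{eq:sweep}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All positions have the form \(a_0+zx\), and we refer to them by the coordinate
\(z\in\mathbb C\). We maintain a list \((z_i)\) that represents the factors on
the left of \eqref{eq:sweep}. Initially it has \(k_0\) entries equal to \(0\)
and \(k_1\) entries equal to \(1/5\). Each copy leaving the pool adds one entry.

At the start of level \(j\), let the pool have size \(N\), coordinate \(a\), and
covariance \(\Sigma\). With \(n'=k_0+k_1+N_0\), define
\[
 m=\frac1{n'}\Bigl(Na+\sum_iz_i\Bigr),\qquad
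 G(y)=\sum_i\log\bigl(1+(z_i-m)y\bigr).
\]
We omit the index \(j\) from the level parameters. We prove inductively that
\(N\ge n/2\), \(|m|\le9\beta\kappa\), and
\begin{equation}
 \max_i|z_i-m|\le r/4,\qquad \sup_{|y|\le2/r}|G(y)|\le K/20.
 \label{eq:invariant}
\end{equation}
At level \(0\), these hold because \(m=O(n^{-1/2})\), \(G=O(\sqrt n)\), and
\(K_0\ge\kappa n\).

\emph{Step 1: the instrument.}
Take targets \(t_1,\dots,t_K\) from Lemma~\ref{lem:circle}. By the definition
of \(m\) and Cauchy's estimate,
\begin{equation}
 \sum_lt_l=-G'(0)=N(a-m),\qquad |a-m|\le\frac{Kr}{40N}\le qr.
 \label{eq:balance}
\end{equation}
Visit the pool copies in turn. Let \(t\) be the first target not yet hit, or
\(t=0\) if all targets have been hit. Define
\[
 g=\frac{a-m-qt}{p-q},\qquad
 h^2=\frac{2qr^2+|a-m|^2-q|t|^2}{p-q}-|g|^2,\qquad
 \Sigma'=\frac{\Sigma-2qr^2\proj x}{1-p}.
\]
Since \(q/p=\beta^2\), we have \(|g|\le3\beta^2r\) and
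\(0\le(\beta^2-9\beta^4)r^2\le h^2\le4\beta^2r^2\). Iterating the last formula
shows that the covariance at level \(j\) is
\((\Sigma_0-\sum_{i<j}2\pi_iq_ir_i^2\proj x)/\pi_j\), which lies between \(0\)
and \(3I\) for all \(j\le L\). Writing \(X_z(\Sigma)=X(a_0+zx,\Sigma)\), split
the effect according to
\begin{equation}
 X_a(\Sigma)=q\,X_{m+t}(0)
 +\frac{p-q}4\sum_{k=0}^3X_{m+g+\mathrm i^kh}(0)+(1-p)X_m(\Sigma').
 \label{eq:split}
\end{equation}
To verify this identity, expand about \(u+a_0+mx\). The definition of \(g\)
matches the terms linear in \(x\), and those of \(h\) and \(\Sigma'\) match the
remaining terms.

We call the first outcome a hit and the next four outcomes misses. A miss has
coordinate \(m+\zeta\) with \(|\zeta|\le3\beta r\). The last outcome keeps the
copy in the pool, whose coordinate after the level is therefore \(m\).

\emph{Step 2: the abort probability.}
At the end of the level, abort unless there were at least \(K\) hits, at most
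\(2np\) copies left the pool, and the misses of this level satisfy
\begin{equation}
 \Bigl|\sum\zeta\Bigr|\le\beta Kr,\qquad
 \Bigl|\sum\zeta^2\Bigr|\le\beta Kr^2.
 \label{eq:checks}
\end{equation}
The center \(a_0+mx\) has norm at most \(1\), so all positions in
\eqref{eq:split} have norm at most \(2B\). If \(\|w\|\le\eta_1\), each
conditional outcome probability is thus within a factor \(1\pm\beta^3\) of its
weight in \eqref{eq:split}. The conditional hit probabilities sum to a number
between \(2K\) and \(16K\), and those of leaving sum to at most \(3np/2\). By
\eqref{eq:freedman}, the two counting conditions fail with probability at most
\(Ce^{-cK}\).

Let \(\xi\) be the change in the coordinate of a visited copy. Under the weights
in \eqref{eq:split}, it has mean zero, second absolute moment \(2qr^2\), and
first absolute moment at most \(5qr/\beta\). Also \(|\xi|\le2r\). The true
conditional means therefore sum to at most \(40\beta^2Kr\) in modulus, and the
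conditional variances sum to at most \(32Kr^2\). When all targets are hit,
\eqref{eq:balance} gives
\[
 \sum\xi=\sum_lt_l+\sum\zeta+N(m-a)=\sum\zeta.
\]
For the second sum in \eqref{eq:checks}, set \(\zeta=0\) when the outcome is not
a miss. The weighted mean of \(\zeta^2\) is \((p-q)g^2\). Its true conditional
mean thus has modulus at most \(18\beta^2qr^2\), and its conditional variance is
at most \(qr^4\). For small \(\beta\), \eqref{eq:freedman} applied to real and
imaginary parts now bounds the total abort probability of the level by
\(Ce^{-cK}\).

\emph{Step 3: the next level.}
Suppose that the level is completed. Replace all old list entries by \(m\),
append \(m\) for every hit, and append \(m+\zeta\) for every miss. The new mean
is \(m+b\), where \(b=\sum\zeta/n'\) and \(|b|\le2\beta Kr/n\le\beta r\). All
entries are within \(4\beta r\le r/8\) of the new mean.

On \(|s|\le1/2\), the function \(\log(1+s)\) is \(2\)-Lipschitz and differs
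from \(s-s^2/2\) by at most \(|s|^3\). There are at most \(16K/\beta^2\)
misses. For \(|y|\le4/r\), the new function \(G\) therefore satisfies
\[
 |G(y)|\le2n|by|+\Bigl|y\sum\zeta\Bigr|
 +\frac12\Bigl|y^2\sum\zeta^2\Bigr|+\sum|\zeta y|^3
 \le(28+16\cdot12^3)\beta K\le\frac K{40}.
\]
This proves \eqref{eq:invariant} at the next level. By \eqref{eq:schedule}, at
most \(n/(4J)\) copies leave during all levels, and the increments \(b\) sum to
at most \(8\beta\kappa\) in modulus. This completes the induction and proves the
first two statements. Since \(K_j\ge\kappa\sqrt n\), a union bound gives the
stated abort probability.

\emph{Step 4: the amplitude.}
For \(\|w\|\le\eta_0\),
\[
 [a_0+zx]=[a_0+mx]\bigl(1+(z-m)y\bigr),\qquad
 y=\frac{\ip wx}{[a_0+mx]},\qquad |y|\le\frac13.
\]
In Step 3, the old entries and the actual coordinates \(m+t_l\) of the hits
were replaced by \(m\). The ratio of the products before and after this
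replacement is \(e^{G(y)}\prod_l(1+t_ly)\), which is \(1+O(e^{-K/5})\) by
Lemma~\ref{lem:circle}. After the last level, every entry is within \(2^{-L}\)
of the pool coordinate. Replacing the entries by that coordinate costs a factor
\(1+O(n2^{-L})\). Multiplying these \(L+1\) factors proves \eqref{eq:sweep}.
\end{proof}

\subsection{The complete protocol}

\begin{theorem}[LOCC simulation of the highest-weight POVM]
\label{thm:locc}
For every \(d\ge2\), there are \(c,C>0\) with the following property. For every
\(n\ge2\), there is a ray-valued LOCC measurement whose compression
\(\widetilde\Pi_n\) to \(\mathcal K_n\) satisfies
\begin{equation}
 \sup_A\bigl\|\widetilde\Pi_n(A)-\Pi_n(A)\bigr\|_{\rm op}\le Ce^{-c\sqrt n},
 \label{eq:simulation}
\end{equation}
where \(A\) ranges over Borel sets of rays. Moreover,
\(\Delta F_n^{\mathsf{LOCC}}\) and \(\Delta R_n^{\mathsf{LOCC}}\) both lie
between \(e^{-Cn}\) and \(Ce^{-c\sqrt n}\).
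\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:sep}. For the upper bounds,
we may assume that \(n\) is large.

\emph{Step 1: the pilot.}
For a unit vector \(u\) and an orthonormal basis of \(u^\perp\), let
\(\mathcal E\subset u^\perp\) consist of the \(8^{d-1}\) vectors with all
coordinates in \(\{\mathrm i^k\sqrt{1/2},\mathrm i^k\sqrt{3/2}:0\le k\le3\}\).
The operators \(X(e,0)\), \(e\in\mathcal E\), average to \(I\). They span the
Hermitian matrices, since the functions \(1\), \(e^j\), \(\bar e^j\), and
\(e^j\bar e^k-\delta_{jk}\) of the coordinates are nonzero and mutually
orthogonal on \(\mathcal E\). Hence there is \(s_0\in(0,1)\) such that every
Hermitian \(X\) with \(\|X-I\|_{\rm op}\le s_0\) is a nonnegative combination of
them. By unitary invariance, \(s_0\) depends only on \(d\).

Split the effects of \(L\) copies into the operators
\((I\pm s_0H_k)/(2d^2)\), where \((H_k)\) is an orthonormal Hermitian basis.
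Each outcome gives a bounded unbiased estimate of \(\rho_\phi\). Let \(u\) be a
leading eigenvector of their average. By Hoeffding's inequality,
\(\phi\propto u+w\) with \(\|w\|\le\eta_1\), except with probability
\(Ce^{-c\sqrt n}\). Now return to these \(L\) copies and finish each at a
position in \(\mathcal E\). The other copies form a pool with position \(0\)
and covariance \(I\).

\emph{Step 2: the sweeps.}
Apply Lemma~\ref{lem:sweep} \(J\) times. The first sweep has \(k_0=0\), and each
later one uses as \(k_0\) the preceding value of \(k_0+k_1+k_2\).

First perform one sweep for each \(e\in\mathcal E\), with \(x=5(e-a_0)\) and
with \(k_1\) equal to the number of pilot copies at \(e\). Here
\(\|x\|\le10\sqrt d\le B\). Since \(100dJ\theta\le25d\beta^2\le1/2\), the
covariance remains at least \(I/2\), and the required lower bound on
\(\Sigma_0\) holds.

Then perform \(d-1\) sweeps with \(k_1=0\). In each, choose a unit eigenvector
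\(e\) of the current covariance with eigenvalue \(\lambda>0\), and take
\(x=\sqrt{\lambda/\theta}\,e\). This reduces the rank of the covariance by one.

Throughout, the covariance is at most \(\pi_L^{-J}I\le2I\), so the last \(d-1\)
sweeps also have \(\|x\|\le B\). At most \(n/4\) copies leave the pool in total.
Its position has norm at most \(9J\beta/B\le\eta_0/2\). Thus all hypotheses of
Lemma~\ref{lem:sweep} are satisfied. If a sweep aborts, finish the remaining
copies by any rank-one splitting.

\emph{Step 3: the final effect.}
Suppose that no sweep aborts. The pool ends with covariance zero at a position
\(a_*\), where \(\|a_*\|\le\eta_0/2\). Let \(e_1,\dots,e_n\) be the final
positions of all copies, and put
\[
 f=\Pi_{\rm sym}\bigotimes_i(u+e_i),\qquad g=(u+a_*)^{\otimes n}.
\]
Let \(U\) be the set of rays with \(\|w\|\le\eta_0\). Combining the \(J\)
instances of \eqref{eq:sweep} gives \(|f(\phi)-g(\phi)|\le\tau|f(\phi)|\) on
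\(U\), where \(\tau=Ce^{-c\sqrt n}\le1\).

Every ray outside \(U\) makes an angle of at least
\(\arctan\eta_0-\arctan(\eta_0/2)\) with \(u+a_*\). Hence
\(\int_{U^c}|g|^2d\nu\le D_ne^{-cn}\int|g|^2d\nu\). For large \(n\), this implies
\[
 \int_{U^c}|g|^2d\nu\le\tau^2\int_U|g|^2d\nu\le4\tau^2\int|f|^2d\nu.
\]
By \eqref{eq:norm},
\[
 \varepsilon\le\frac{\|f-g\|^2}{\|f\|^2}
 \le9\tau^2+2\Pr(\phi\notin U\mid\text{outcome}).
\]
Averaging, and using \(\varepsilon\le1\) after an abort, gives
\(\E\varepsilon\le Ce^{-c\sqrt n}\). Lemma~\ref{lem:defect} yields both upper
bounds on the gaps.

\emph{Step 4: the simulation.}
For each outcome, let \(\psi\) be a ray attaining the minimum in
\(\varepsilon\). Apply the inverse of a shared Haar-random unitary \(V\) to
every copy, run the protocol, and report \(V\psi\). Before this rotation, an
outcome of prior probability \(p\) has compressed effect
\(D_np\proj f/\|f\|^2\). Replacing every such effect by
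\(D_np\,\rho_\psi^{\otimes n}\) and averaging over \(V\) gives exactly
\(\Pi_n\). The two rank-one projectors differ by \(\sqrt\varepsilon\) in
operator norm. The left side of \eqref{eq:simulation} is therefore at most
\(D_n\E\sqrt\varepsilon\le Ce^{-c\sqrt n}\).
\end{proof}

\begin{remark}[Other inputs and losses]
Equation \eqref{eq:simulation} bounds the total variation error for every input
state on \(\mathcal K_n\), including entangled states. Any decision rule based
on \(\Pi_n\) can thus be implemented by LOCC with a risk change of
\(O(e^{-c\sqrt n})\), for every prior and every bounded loss. The protocol uses
\(O(n^{3/2})\) local steps.
\end{remark}

\section{Adaptive Single-Pass Measurements}
\label{sec:ad}
This section determines the order of the gap when no copy is revisited. The
first measurement already forces a polynomial loss, and a feedback rule attains
the same order.

\subsection{The cost of the first measurement}

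\begin{proposition}[Single-pass lower bound]
\label{prop:adlower}
For every \(n\ge2\) and every rank-one measurement in \(\mathsf{AD}\),
\[
 \E\varepsilon\ge\frac{d(d-1)}{50(n+d-1)(n+d-2)}.
\]
\end{proposition}

\begin{proof}
Condition on the shared randomness and the first outcome \(v_1\), and normalize
\(\|f\|=1\). Let \(\Lambda_k\) project onto the symmetric tensors with exactly
\(k\) factors along \(v_1\) and the others in \(v_1^\perp\). The later effects
sum to the identity. Hence the conditional mean of \(\proj f\) is proportional
to \(\Pi_{\rm sym}(\rho_{v_1}\otimes I)\Pi_{\rm sym}=\sum_k(k/n)\Lambda_k\), and
\[
 \omega_k:=\E\|\Lambda_kf\|^2=\frac{dk}{nD_n}\binom{n-k+d-2}{d-2}.
\]
In particular, \(\omega_0=0\), \(\omega_2\le2\omega_1\), and
\(\omega_1=d(d-1)/((n+d-1)(n+d-2))\).

Let \(g=\alpha u^{\otimes n}\) satisfy \(\|f-g\|^2=\varepsilon\). The numbers
\(\|\Lambda_kg\|^2\) are proportional to binomial probabilities, so
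\[
 \|\Lambda_1g\|^2=\sqrt{\frac{2n}{n-1}}\,\|\Lambda_0g\|\,\|\Lambda_2g\|
 \le2\sqrt\varepsilon\bigl(\|\Lambda_2f\|+\sqrt\varepsilon\bigr).
\]
Thus \(\|\Lambda_1f\|^2\le6\varepsilon+4\sqrt\varepsilon\,\|\Lambda_2f\|\).
Averaging gives
\(\omega_1\le6\E\varepsilon+4\sqrt{2\omega_1\E\varepsilon}\), which forces
\(\E\varepsilon\ge\omega_1/50\).
\end{proof}

\subsection{A power-sum bound for the defect}
For a unit vector \(\psi\), define
\[
 c_i(\psi)=\frac{v_i}{\ip\psi{v_i}}-\psi\in\psi^\perp,\qquad
 b_i(\psi)=\frac1{|\ip\psi{v_i}|},\qquad
 P_k(\psi)=\sum_{i:\,b_i(\psi)\le\sqrt n}c_i(\psi)^{\otimes k}.
\]
Write \(b_i=b_i(\phi)\) and \(\tilde b_i=\min(b_i,\sqrt n)\). For a two-tensor,
use the contraction \((c\otimes c)[\xi]=\ip\xi c\,c\).

Let \(u\) be any ray computed from the data. In the analysis, choose its phase
so that \(\ip\phi u\ge0\), and put \(\Delta=\|u-\phi\|\) and
\(Z=1+\sqrt n\,\Delta\).

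\begin{lemma}[Power-sum bound]
\label{lem:power}
For every measurement with rank-one product effects,
\begin{equation}
 n\,\E\delta\le\E\Bigl[\bigl(\|P_2(u)[u-\phi]\|+CZ^6\mathcal R\bigr)^2\Bigr],
 \label{eq:power}
\end{equation}
where
\[
 \mathcal R=\frac{\|P_2(u)\|+\|P_3(u)\|}n
 +\frac{\|P_1(u)\|^2+\sum_ib_i\tilde b_i^3}{n^{3/2}}.
\]
For \(k\le3\), also when the sums are restricted to a subset of the copies,
\begin{equation}
 \|P_k(u)-P_k(\phi)\|\le CZ^{k+1}n^{-1/2}\sum_i\tilde b_i^{\,k+1}.
 \label{eq:compare}
\end{equation}
\end{lemma}

\begin{proof}
Let \(Y=\sum_iv_i/\ip\phi{v_i}\). Contracting one factor of \(f\) with a vector
\(e\) gives \(f_e\in\mathcal K_{n-1}\) with \(f_e(\phi)=f(\phi)\ip eY/n\). By
\eqref{eq:norm} and \(D_{n-1}/D_n=n/(n+d-1)\),
\[
 n\gamma_f=\frac{\E[\,\proj Y\mid\text{outcome}\,]}{n+d-1}.
\]
The line spanned by \(T=nu+P_1(u)\) depends only on the data. Therefore
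\(n\E\delta\le\E\operatorname{dist}(Y,\mathbb CT)^2\).

The inequality \(1/b_i\le1/b_i(u)+\Delta\) gives
\begin{equation}
 b_i(u)\le Z\tilde b_i\ \text{ if }b_i(u)\le\sqrt n,\qquad
 \sqrt n\le Z\tilde b_i\ \text{ otherwise}.
 \label{eq:cases}
\end{equation}
If \(\Delta>1/2\), then \(\|Y\|\le\sum_ib_i\le CZ^6\mathcal R\). Otherwise write
\(\phi=\alpha(u+w)\), where \(w\perp u\), \(\alpha=1-\Delta^2/2\), and
\(\|w\|\le2\Delta\). For an index with \(b_i(u)\le\sqrt n\), put
\(s_i=\ip w{c_i(u)}\). Then
\[
 \frac{\alpha v_i}{\ip\phi{v_i}}=\frac{u+c_i(u)}{1+s_i}
 =(u+c_i(u))(1-s_i+s_i^2)-s_i^3\frac{\alpha v_i}{\ip\phi{v_i}}.
\]
By \eqref{eq:cases}, the last term has norm at most
\(CZ^6n^{-3/2}b_i\tilde b_i^3\). For every other index, the same quantity bounds
\(\|\alpha v_i/\ip\phi{v_i}-u\|\le2b_i\). Summing gives
\[
 \alpha Y=T-P_2(u)[w]+\lambda u+O(Z^6\mathcal R),\qquad
 |\lambda|\le\|w\|\|P_1(u)\|+\|w\|^2\|P_2(u)\|.
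\]
Now use \(\operatorname{dist}(u,\mathbb CT)\le\min(1,\|P_1(u)\|/n)\),
\(\alpha P_2(u)[w]=P_2(u)[\phi-u]\), and \(\alpha^{-2}=1+O(\Delta^2)\). This
proves \eqref{eq:power}.

For an index occurring in both \(P_k(u)\) and \(P_k(\phi)\), we have
\(\|c_i(u)-c_i(\phi)\|\le\Delta(1+b_i(u)b_i)\le2\Delta Z\tilde b_i^2\), and both
vectors have norm at most \(Z\tilde b_i\). An index occurring in exactly one sum
has \(Z\tilde b_i\ge\sqrt n\) and contributes at most \((Z\tilde b_i)^k\).
These bounds give \eqref{eq:compare}.
\end{proof}

We write \(W=\mathcal O_p(a_n)\) if \(\|Z^kW\|_{L^p}\le C_ka_n\) for every
\(k\ge0\), conditionally on \(\phi\) and uniformly in \(\phi\).

\subsection{Feedback on the second power sum}
Let \(\lambda_u\) be the uniform distribution on the ball of radius \(\sqrt d\)
in \(u^\perp\). It has mean zero and covariance \(I\). For a symmetric
two-tensor \(A\) on \(u^\perp\) with \(\|A\|\le1\), define
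\[
 M_{u,A}(d\xi)=\proj{u+\xi}
 \Bigl(1-\frac{\operatorname{Re}\ip A{\xi^{\otimes2}}}{2d}\Bigr)\lambda_u(d\xi).
\]
This is a POVM, because averaging over the phase of \(\xi\) removes the term
containing \(A\). The effects of \(M_{u,0}\) span the Hermitian matrices. Its
outcome therefore gives an unbiased estimate of \(\rho_\phi\), bounded uniformly
in \(u\).

Let \(n_1=\lfloor n/2\rfloor\). For \(i\le n_1\), measure copy \(i\) with
\(M_{u_i,0}\), where \(u_1\) is arbitrary and \(u_i\) is a leading eigenvector
of the average of the preceding estimates. Let \(u\) be the corresponding
eigenvector after \(n_1\) copies. For \(i>n_1\), set \(u_i=u\) and measure with
\(M_{u,A}\). Here \(A\) is the sum \(P_2(u)\) over all earlier copies divided by
its norm, or zero if that sum vanishes. The protocol does not depend on the
phases of the \(u_i\).

\begin{theorem}[Sharp single-pass gaps]
\label{thm:ad}
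For every fixed \(d\ge2\),
\[
 \Delta F_n^{\mathsf{AD}}=\Theta(n^{-3}),\qquad
 \Delta R_n^{\mathsf{AD}}=\Theta(n^{-3}\log n).
\]
The feedback protocol attains both orders.
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:adlower} and
Lemma~\ref{lem:defect} with \(s=\varepsilon\). For the upper bounds, it suffices
to prove \(\E\delta=O(n^{-2})\).

Fix \(\phi\), choose phases with \(\ip\phi{u_i}\ge0\), and put
\(\Delta_i=\|u_i-\phi\|\). Let \(\mathcal F_i\) be generated by the first \(i\)
outcomes. The Azuma--Hoeffding inequality gives
\begin{equation}
 \Pr(\Delta_i>t)\le Ce^{-cit^2},\qquad \E Z^k\le C_k,\qquad
 \E[Z^k\mid\mathcal F_i]\le C_ki^k.
 \label{eq:azuma}
\end{equation}
For the last bound, the first \(i\) outcomes contribute \(O(i/n)\) to the
estimation error, and the remaining terms are bounded martingale differences.

\emph{Step 1: nearly orthogonal outcomes.}
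Fix a small constant \(\eta>0\). If \(\Delta_i\le\eta\), then \(b_i\le C_0\) for
a constant \(C_0\). If \(\Delta_i>\eta\), then \(\ip\phi{u_i+\xi}\) has a
bounded planar density under \(\lambda_{u_i}\). The event \(b_i>t\) confines it
to a disc of radius \(C/t\), on which the likelihood is \(O(t^{-2})\). Together
with \eqref{eq:azuma}, this yields
\begin{equation}
 \E\bigl[Z^k\mathbf 1\{b_i>t\}\bigr]\le C_ke^{-ci}t^{-4}\qquad(t\ge C_0).
 \label{eq:heavy}
\end{equation}
Integrating this tail and using Minkowski's inequality gives
\begin{equation}
 \sum_ib_i\tilde b_i^3=\mathcal O_2(n),\quad
 \sum_i\tilde b_i^3=\mathcal O_4(n),\quad
 \sum_{b_i>C_0}\tilde b_i^2=\mathcal O_4(\sqrt n),\quad
 \sum_{b_i>C_0}\tilde b_i^3=\mathcal O_2(\sqrt n).
 \label{eq:moments}
\end{equation}

\emph{Step 2: the uncontrolled power sums.}
On \(\{\Delta_i\le\eta\}\), we have \(c_i(\phi)=\xi_i+O(\Delta_i)\). Hence, also
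for partial sums,
\[
 \Bigl\|P_k(\phi)-\sum_i\xi_i^{\otimes k}\Bigr\|
 \le C\sum_i\Delta_i+\sum_{b_i>C_0}\tilde b_i^k.
\]
The likelihood factor \(|\ip\phi{u_i+\xi}|^2\) is \(1+O(\Delta_i)\). Phase
averaging gives \(\E[\xi_i^{\otimes k}\mid\mathcal F_{i-1}]=O(\Delta_i)\) for
\(k=1,3\), and also for \(k=2\) when \(i\le n_1\). The martingale parts of these
sums, as well as \(\sum_i\Delta_i\), are \(O(\sqrt n)\) in every \(L^p\) with
\(p<\infty\). Let \(h_i\) be the norm of \(P_2(u)\) summed over the first \(i\)
copies. By \eqref{eq:compare} and \eqref{eq:moments},
\begin{equation}
 P_1(u)=\mathcal O_4(\sqrt n),\qquad P_3(u)=\mathcal O_2(\sqrt n),\qquad
 h_{n_1}=\mathcal O_4(\sqrt n).
 \label{eq:uncontrolled}
\end{equation}

\emph{Step 3: the controlled power sum.}
The integral \(\int(\operatorname{Re}\ip A{\xi^{\otimes2}})^2d\lambda_u\) is
bounded below on unit symmetric tensors. If \(\eta\) is small,
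\(\Delta\le\eta\), and \(h_{i-1}>0\), the feedback step \(i>n_1\) therefore
satisfies
\[
 \E[\operatorname{Re}\ip A{\xi_i^{\otimes2}}\mid\mathcal F_{i-1}]\le-2c_0,\qquad
 h_i-h_{i-1}\le\operatorname{Re}\ip A{\xi_i^{\otimes2}}+\frac{d^2}{2h_{i-1}}
\]
for a constant \(c_0>0\). Since \(|h_i-h_{i-1}|\le d\), a small fixed
\(\lambda>0\) satisfies
\[
 \E[e^{\lambda h_i}\mid\mathcal F_{i-1}]\le e^{\lambda(h_{i-1}-c_0)}+C.
\]
Iterating, as in the drift method of \cite{Hajek}, gives
\(\E[h_n^2\mid\mathcal F_{n_1}]\le C\) on the event
\(\{\Delta\le\eta,\ h_{n_1}\le c_0n/2\}\). On its complement,
\(h_n\le h_{n_1}+dn\le C(h_{n_1}^2/n+Z^2)\). As \(Z\) is
\(\mathcal F_{n_1}\)-measurable, \eqref{eq:uncontrolled} now gives
\(P_2(u)=\mathcal O_2(1)\).

Thus both \(P_2(u)[u-\phi]\) and \(\mathcal R\) are \(\mathcal O_2(n^{-1/2})\).
Lemma~\ref{lem:power} gives \(\E\delta=O(n^{-2})\).
\end{proof}

\section{Nonadaptive Measurements}
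\label{sec:na}
Without adaptation, outcomes nearly orthogonal to the true state occur
throughout the experiment. For any fixed rank-one POVM, under the Haar prior,
\(t=|\ip\phi{v_i}|^2\) has density \(d(d-1)t(1-t)^{d-2}\). Consequently,
\(r=\|c_i(\phi)\|^2=b_i^2-1\) has density
\begin{equation}
 d(d-1)\,r^{d-2}(1+r)^{-d-1},\qquad r>0.
 \label{eq:density}
\end{equation}
Its second moment, truncated at \(n\), is \(d(d-1)\log n+O(1)\). This is the
source of the leading constant.

\subsection{The product Haar POVM}

\begin{proposition}[Nonadaptive upper bound]
\label{prop:naupper}
If every copy is measured with \(d\rho_v\,\nu(dv)\), then
\(n\E\delta\le(d(d-1)+o(1))\log n\).
\end{proposition}

\begin{proof}
Fix \(\phi\). The vectors \(c_i=c_i(\phi)\) are independent and unitarily
invariant in \(\phi^\perp\), with radial law \eqref{eq:density}. We apply
Lemma~\ref{lem:power} to a standard one-step estimator.

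Fix a nonzero smooth function \(0\le\chi\le1\) on \([0,1]\) that vanishes near
zero, and put
\[
 \ell_i(\psi)=a_\chi^{-1}\chi(|\ip\psi{v_i}|^2)\,c_i(\psi),\qquad
 a_\chi=\frac{\E[\chi(b_1^{-2})\|c_1\|^2]}{d-1}.
\]
Constants may now depend on \(\chi\). The functions \(\ell_i\) are bounded and
have bounded derivatives. The vector \(\ell_i(\phi)\) has mean zero and
covariance \(\sigma_\chi^2I\) on \(\phi^\perp\), where \(\sigma_\chi\to1\) as
\(\chi\uparrow1\). If \(\phi=\alpha(\psi+w)\), with \(w\perp\psi\) and
\(\alpha>0\), the likelihood ratio of \(\phi\) to \(\psi\) is
\(\alpha^2|1+\ip w{c_i(\psi)}|^2\). Phase averaging gives
\(\E\ell_i(\psi)=\alpha^2w\). Hence
\(\psi+\E\ell_i(\psi)=\phi+O(\|\psi-\phi\|^2)\).

Let \(u_0\) be a leading eigenvector of the unbiased estimate
\(n^{-1}\sum_i((d+1)\rho_{v_i}-I)\). Let \(u\) be the ray of
\(u_0+n^{-1}\sum_i\ell_i(u_0)\). Taylor expansion of
\(n^{-1}\sum_i(\ell_i-\E\ell_i)\) at \(\phi\) gives
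\begin{equation}
 u-\phi=\frac1n\sum_i\ell_i(\phi)+O(W^2/n),\qquad Z\le CW.
 \label{eq:linear}
\end{equation}
Here \(W\) is one plus \(\sqrt n\) times the norm of the centered average of the
bounded independent variables \((\rho_{v_i},\ell_i(\phi),\nabla\ell_i(\phi))\).
All moments of \(W\) are bounded, even conditionally on any two outcomes.
Thus, for \(g\ge0\),
\[
 \E\Bigl[Z^k\Bigl(\sum_ig(b_i)\Bigr)^2\Bigr]
 \le C_k\bigl(n\E g(b_1)^2+n^2(\E g(b_1))^2\bigr).
\]
With \eqref{eq:density}, this gives \(\sum_i\tilde b_i^3=\mathcal O_2(n)\) and
\(\sum_ib_i\tilde b_i^3=\mathcal O_2(n^{3/2})\). By \eqref{eq:freedman},
\(P_1(\phi)=O(\sqrt n)\) and \(\|P_2(\phi)\|\le\sum_i\tilde b_i^2=O(n)\) in every
\(L^p\) with \(p<\infty\). Equations \eqref{eq:compare}, \eqref{eq:cases}, and
\eqref{eq:linear} now give \(\mathcal R=\mathcal O_2(1)\) and
\[
 P_2(u)[u-\phi]=\frac1n\sum_{i,j}A_i[\ell_j(\phi)]+\mathcal O_2(1),\qquad
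 A_i=c_i^{\otimes2}\mathbf 1\{b_i\le\sqrt n\}.
\]
Both \(A_i\) and \(\ell_j(\phi)\) are centered. In the second moment of the
double sum, only terms with no unpaired index survive. Since \(\ell_j\) is
bounded and \(\E\|A_i\|\le d-1\), this second moment, divided by \(n^2\), is
\[
 \E\|A_1[\ell_2(\phi)]\|^2+O(1)=\sigma_\chi^2\,d(d-1)\log n+O(1).
\]
Apply Lemma~\ref{lem:power}, let \(n\to\infty\), and then let \(\chi\uparrow1\).
\end{proof}

\subsection{A lower bound for arbitrary product measurements}

\begin{proposition}[Nonadaptive lower bound]
\label{prop:nalower}
For every sequence of rank-one product measurements,
\[
 n\,\E\min(\delta,\log^2n)\ge(d(d-1)-o(1))\log n.
\]
\end{proposition}

\begin{proof}
Write the \(i\)-th POVM as \(d\rho_v\,m_i(dv)\), with \(m_i\) a probability
measure on rays. By passing to subsequences, we may assume that
\(\bar m_n=n^{-1}\sum_im_i\) converges weakly to some \(\bar m\).

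\emph{Step 1: integration by parts.}
Let \(V\) be a Haar-random unitary with first column \(\phi\). For a vector
\(v\), denote the coordinates of \(V^\dagger v\) by \(v^0,\dots,v^{d-1}\).
Below, \(1\le j,k\le d-1\). Put \(c_i^j=v_i^j/v_i^0\) and \(s=\sum_ic_i\). For
almost every \(V\), the \(c_i\) are conditionally independent, with mean zero
and covariance \(I\), by POVM normalization. Hence \(\E\|s\|^2=n(d-1)\).

The complexified generators of right translations on the unitary group include
vector fields \(\partial_j\) with
\[
 \partial_jv^k=\delta_{jk}v^0,\qquad \partial_j\bar v^0=-\bar v^j,\qquad
 \partial_jv^0=\partial_j\bar v^k=0.
\]
The joint density is proportional to \(\prod_i|v_i^0|^2\). Haar invariance gives
\(\E\,\partial_jg=\E[\bar s^jg]\) and \(\E\,\bar\partial_jg=\E[s^jg]\), whenever
\(g\) is a bounded function of \(V\) and the data with bounded derivatives in
\(V\).

Let \(u\) be a leading eigenvector of the posterior mean, let
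\(\mathcal G=\{\delta\le\log^2n\}\), and put
\(e^k=\mathbf 1_{\mathcal G}u^k\bar u^0\). Then \(\bar\partial_je^k=0\) and
\(\sum_j\partial_je^j=\mathbf 1_{\mathcal G}(d|u^0|^2-1)\). For any two-tensor
\(A\) with the stated regularity, define
\[
 W^k=\sum_j\bigl(\bar s^jA^{jk}-\partial_jA^{jk}\bigr).
\]
The two integration formulas give
\[
 \E\ip se=\E[\mathbf 1_{\mathcal G}(d|u^0|^2-1)],\qquad \E\ip We=0.
\]
Put \(\Gamma=|\E\ip Ws|^2/\E\|W\|^2\). Subtracting from \(s\) its projection on
\(W\) and applying Cauchy--Schwarz yields
\begin{equation}
 |\E\ip se|^2\le\bigl(n(d-1)-\Gamma\bigr)\E\|e\|^2.
 \label{eq:CS}
\end{equation}

Let \(\delta_*=\E\min(\delta,\log^2n)\). We may assume
\(n\delta_*\le d^2\log n\), so that \(\Pr(\mathcal G^c)=o(1/n)\). The posterior
mean of \(|u^0|^2\) is \((n+1-\delta)/(n+d)\). Hence \(\E\ip se=d-1-O(1/n)\) and
\(\E\|e\|^2\le(d-1+\delta_*)/n\). Equation \eqref{eq:CS} then gives
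\(n\delta_*\ge\Gamma-O(1)\). It remains to choose \(A\) with
\(\Gamma\ge(d(d-1)-o(1))\log n\).

\emph{Step 2: the limit \(\bar m\) has no atoms.}
Let \(\chi(r)=(1+r/n)^{-2}\), \(r_i=\|c_i\|^2\), and
\[
 A_i^{jk}=\chi(r_i)c_i^jc_i^k
 =\frac{n^2v_i^jv_i^k(\bar v_i^0)^2}{(1+(n-1)|v_i^0|^2)^2}.
\]
This is smooth in \(V\). Set \(\widetilde A_i=A_i-\E[A_i\mid V]\) and
\(A=\sum_i\widetilde A_i\). Using \(\partial_jc_i^k=\delta_{jk}\) and
\(\partial_jr_i=(1+r_i)\bar c_i^j\), we obtain
\[
 W=\sum_{i\ne l}\widetilde A_i[c_l]+\sum_iB_i,\qquad
 B_i=H_i-\E[H_i\mid V]-\E[A_i\mid V][c_i],
\]
where \(H_i=((r_i-d)\chi(r_i)-r_i(1+r_i)\chi'(r_i))c_i\). The density
\eqref{eq:density} gives
\[
 \E\ip{H_i}{c_i}=d(d-1)\log n+O(1),\quad
 \E\|A_i\|^2=d(d-1)\log n+O(1),\quad \E\|H_i\|^2=O(n).
\]
Also \(\|\E[A_i\mid V]\|\le d-1\). Put
\(\tau_i=\E[\|\widetilde A_i\|\|c_i\|\mid V]\). Conditional independence and
centering imply
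\begin{align}
 \E\ip Ws&=n\,d(d-1)\log n+O(n),\notag\\
 \E\|W\|^2&\le n^2d(d-1)\log n+O(n^2)+\E\Bigl(\sum_i\tau_i\Bigr)^2.
 \label{eq:W}
\end{align}
The last term bounds the products of \(\widetilde A_i[c_l]\) with
\(\widetilde A_l[c_i]\).

Let \(k_n(\phi,v)=\min(|\ip\phi v|^{-1},\sqrt n)\). Then
\(\tau_i\le C\int k_n(\phi,v)\,m_i(dv)\). The integral
\(\int k_n(\phi,v)k_n(\phi,v')\,d\nu(\phi)\) is at most \(C\log n\), by
Cauchy--Schwarz. It is also at most \(C/\eta\) if \(\rho_v\) and \(\rho_{v'}\)
have trace distance at least \(\eta\). Indeed, represent \(\phi\) by a
normalized complex Gaussian vector; given its first overlap, the second is a
complex Gaussian of variance at least \(\eta^2\). Since
\(\bar m\otimes\bar m\) gives zero mass to the diagonal, letting \(n\to\infty\)
and then \(\eta\to0\) shows that \(\E(\sum_i\tau_i)^2=o(n^2\log n)\). The
required bound on \(\Gamma\) follows from \eqref{eq:W}.

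\emph{Step 3: the limit \(\bar m\) has an atom \(v_*\).}
Define
\[
 Q^{jk}(V)=\int\frac{\bar v^0}{v^0}\,v^jv^k\,\bar m(dv),
\]
with the integrand set to zero at \(v^0=0\). By Fubini's theorem, there is a
ray \(\phi_*\perp v_*\) with \(\bar m\{v\ne v_*:v\perp\phi_*\}=0\). At a unitary
with first column \(\phi_*\), the contribution of \(v\ne v_*\) is continuous by
dominated convergence. The atom contributes a nonvanishing continuous tensor
times \(\bar v_*^0/v_*^0\). In every neighborhood, this phase is close to \(1\)
and to \(-1\) on sets of positive measure. Thus \(Q\) is not zero almost
everywhere.

Choose a fixed smooth \(A=A(V)\) with \(\E\ip AQ\ne0\). Weak convergence and
dominated convergence give \(\E\ip Ws=nd\,(\E\ip AQ+o(1))\), while
\(\E\|W\|^2=O(n)\). Hence \(\Gamma\) is of order \(n\) along the subsequence,
which is more than required.
\end{proof}

\subsection{Sharp gaps and the number of additional copies}

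\begin{theorem}[Sharp nonadaptive gaps]
\label{thm:na}
For every fixed \(d\ge2\),
\[
 \Delta F_n^{\mathsf{NA}}=(d(d-1)+o(1))\frac{\log n}{n^2},\qquad
 \Delta R_n^{\mathsf{NA}}=(d(d-1)+o(1))\frac{\log^2n}{n^2}.
\]
The product Haar POVM attains both asymptotic values.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:naupper} and
Lemma~\ref{lem:defect}. Both criteria are averages over any shared randomness,
so the lower bounds need only be proved for product measurements. They follow
from Proposition~\ref{prop:nalower} and Lemma~\ref{lem:defect} with
\(s=\min(\delta,\log^2n)\).
\end{proof}

\begin{corollary}[Deficiency of local measurements]
For either criterion, let \(k_n^{\mathsf C}\) be the least \(k\ge0\) such that a
measurement in \(\mathsf C\) on \(n+k\) copies performs at least as well as
\(\Pi_n\). For all sufficiently large \(n\),
\[
 k_n^{\mathsf{AD}}=k_n^{\mathsf{LOCC}}=k_n^{\mathsf{SEP}}=1,
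 \qquad\text{whereas}\qquad k_n^{\mathsf{NA}}=(d+o(1))\log n.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:glob}, uniformly for \(1\le k=O(\log n)\),
\[
 F_{n+k}^\glob-F_n^\glob\sim\frac{(d-1)k}{n^2},\qquad
 R_n^\glob-R_{n+k}^\glob\sim\frac{(d-1)k\log n}{n^2}.
\]
Compare these gains with Theorems~\ref{thm:ad} and~\ref{thm:na}.
Proposition~\ref{prop:sep} excludes \(k=0\).
\end{proof}

\section{Discussion}
\label{sec:disc}
All three local classes have the same leading risk, but their gaps to the
collective optimum have different orders. The difference can be read from the
zeros of the amplitude \(f(\phi)\). A nonadaptive measurement places zeros near
the true state throughout the experiment, which produces the logarithm in
Theorem~\ref{thm:na}. An adaptive measurement soon avoids this region and can
cancel the second power sum, but it cannot remove its first zero. The proof of
Proposition~\ref{prop:adlower} applies even if the other \(n-1\) copies are
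measured jointly. An interactive protocol locates the state using full-rank
effects and only afterward places any zero. This is why revisiting a copy is
necessary for an error below every power of \(1/n\).

We have not determined the exact LOCC exponent. The lower bound \(e^{-Cn}\)
holds for all separable measurements, whereas the upper bound
\(Ce^{-c\sqrt n}\) comes from about \(\sqrt n\) levels, most of which use about
\(\sqrt n\) copies. All asymptotic statements are for fixed dimension, and the
constants in the protocols have not been optimized. In particular, we do not
claim that one additional copy suffices for every \(n\), or when \(d\) grows
with \(n\).

\begin{thebibliography}{99}
\bibitem{MP}
S. Massar and S. Popescu.
\newblock Optimal extraction of information from finite quantum ensembles.
\newblock \emph{Physical Review Letters}, 74:1259--1263, 1995.
\bibitem{Hayashi98}
M. Hayashi.
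\newblock Asymptotic estimation theory for a finite-dimensional pure state model.
\newblock \emph{Journal of Physics A}, 31:4633, 1998.
\bibitem{HDW}
M. Hayashi, A. Dasgupta, and N. A. Warsi.
\newblock Haar-Bayesian pure-state prediction under relative-entropy loss: arbitrary-effect reduction and global optimality.
\newblock arXiv:2609.10072, 2026.
\bibitem{TK}
F. Tanaka and F. Komaki.
\newblock Bayesian predictive density operators for exchangeable quantum-statistical models.
\newblock \emph{Physical Review A}, 71:052323, 2005.
\bibitem{PW}
A. Peres and W. K. Wootters.
\newblock Optimal detection of quantum information.
\newblock \emph{Physical Review Letters}, 66:1119--1122, 1991.
\bibitem{CH}
E. Chitambar and M.-H. Hsieh.
\newblock Revisiting the optimal detection of quantum information.
\newblock \emph{Physical Review A}, 88:020302(R), 2013.
\bibitem{GM}
R. D. Gill and S. Massar.
\newblock State estimation for large ensembles.
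\newblock \emph{Physical Review A}, 61:042312, 2000.
\bibitem{BMM}
E. Bagan, A. Monras, and R. Mu\~noz-Tapia.
\newblock Estimation of pure qubit states with collective and individual measurements.
\newblock arXiv:quant-ph/0412027, 2004.
\bibitem{YXZ}
Z. Yang, B. Xiao, and H. Zhu.
\newblock Sharp uniform Fisher information bounds from projective designs.
\newblock arXiv:2611.17288, 2026.
\bibitem{WDH}
N. A. Warsi, A. Dasgupta, and M. Hayashi.
\newblock Exact posterior prediction from product Haar measurements and a randomized-mesh maximum-likelihood bridge.
\newblock arXiv:2610.00117, 2026.
\bibitem{HL}
J. L. Hodges and E. L. Lehmann.
\newblock Deficiency.
\newblock \emph{Annals of Mathematical Statistics}, 41:783--801, 1970.
\bibitem{Efron}
B. Efron.
\newblock Defining the curvature of a statistical problem (with applications to second order efficiency).
\newblock \emph{Annals of Statistics}, 3:1189--1242, 1975.
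\bibitem{Lane}
A. Lane.
\newblock Adaptive designs for optimal observed Fisher information.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 82:1029--1058, 2020.
\bibitem{Wiseman}
H. M. Wiseman.
\newblock Quantum trajectories and quantum measurement theory.
\newblock \emph{Quantum and Semiclassical Optics}, 8:205--222, 1996.
\bibitem{GL}
R. D. Gill and B. Y. Levit.
\newblock Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\newblock \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{Bh}
A. Bhattacharyya.
\newblock On some analogues of the amount of information and their use in statistical estimation.
\newblock \emph{Sankhy\=a}, 8:1--14, 1946.
\bibitem{Rub}
Z. Rubinstein.
\newblock On the approximation by \(C\)-polynomials.
\newblock \emph{Bulletin of the American Mathematical Society}, 74:1091--1093, 1968.
\bibitem{Freedman}
D. A. Freedman.
\newblock On tail probabilities for martingales.
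\newblock \emph{Annals of Probability}, 3:100--118, 1975.
\bibitem{Hajek}
B. Hajek.
\newblock Hitting-time and occupation-time bounds implied by drift analysis with applications.
\newblock \emph{Advances in Applied Probability}, 14:502--525, 1982.
\end{thebibliography}
\end{document}
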